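\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{On the Exact Efficiency of Ordinary Means in Two-Stage Selection from Independent Gaussian Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
There are two classical two-stage procedures for selection among independent Gaussian populations with unknown and unequal variances. That of Dudewicz and Dalal has an exact constant but compares specially weighted means. That of Rinott compares ordinary means and takes larger samples. We show that the larger samples are unnecessary at the usual confidence levels. Let the first stage have size $\nu+1\ge3$, and let the required probability of correct selection be at least $p_\nu=\exp\{-\Gamma(1-1/\nu)^{-\nu}\}$, a number which never exceeds $e^{-1/\pi}\approx0.727$. Then ordinary means meet the requirement with the Dudewicz--Dalal constant, for any number of populations and any number to be selected, and no smaller constant does. When one population is selected, ordinary means strictly dominate the weighted means throughout the preference zone. The guarantee persists if a population is sampled further on the basis of its own first-stage variance. For a guarantee with this property the threshold $p_\nu$ is sharp, and for selection of one population we give a necessary and sufficient condition at every finite number of populations. The main tool is an Ehrhard-type concavity theorem for maxima of Student's $t$ variables. We also find the asymptotics of Rinott's constant. When the first stage grows at least logarithmically with the number of populations, its square exceeds the optimal value by a limiting factor which is greater than one and can equal two.
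\end{abstract}

\section{Introduction}

An experimenter who compares several systems by simulation seldom knows how noisy each of them is. The usual remedy goes back to Stein \cite{stein}: a short first stage estimates the variances, and a second stage brings the sample size of each system up to a fixed multiple of its estimated variance. In the indifference-zone formulation of ranking and selection (R\&S), due to Bechhofer \cite{bechhofer}, this multiple is $h^2/\Delta^2$. Here $\Delta$ is the smallest difference worth detecting, and the constant $h$ must make the probability of correct selection (PCS) at least a given $p$.

Dudewicz and Dalal \cite{dd} found an exact constant $h^{(1)}$ by replacing the sample means with weighted means whose errors have Student's $t$-distribution. The weights, some of which may be negative, serve to discard any precision beyond what was planned. One would expect the ordinary means of the same observations to do at least as well, and for two populations this is shown in \cite{dd}. For more populations the comparison can fail \cite{rinott}. The reason is that a more precise estimate of the best mean may lower the PCS, an effect also studied by Tong and Wetzell \cite{tw}. Rinott \cite{rinott} therefore bounded the PCS of ordinary means by probability inequalities, and arrived at two larger constants $h^*\le h^{(2)}$. The constant $h^*$ has been tabulated \cite{wilcox}, has been built into later procedures \cite{nsgs,bnk}, and is still the standard one \cite{hfl}. Selection of several populations is treated in \cite{bofinger,kl}.

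Jacobovic and Zuk \cite{jz} compared the two procedures by means of extreme value theory; see also \cite{jacobovic}. With $\nu$ degrees of freedom in the first stage, they proved that $(h^{(2)}/h^{(1)})^2\to2^{2/\nu}$ as the number of populations grows. They asked how $h^*$ behaves, and how the procedures compare when the true PCS replaces its lower bounds. Behind the latter question lies the one left by \cite{dd,rinott}: at realistic values of $p$, do ordinary means need a larger constant at all? To our knowledge this has not been settled for more than two populations.

This work shows that they do not, provided that $\nu\ge2$ and
\begin{equation}\label{eq:pnu}
p\ \ge\ p_\nu:=\exp\big\{-\Gamma(1-1/\nu)^{-\nu}\big\}.
\end{equation}
In particular, every $p\ge0.73$ is covered. The result is exact for every finite number of populations. Extreme value theory nevertheless supplies the threshold, since $p_\nu$ is the probability that a $\nu$-Fr\'echet variable falls below its mean.

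Section \ref{sec:max} proves that the maximum of independent, arbitrarily shifted $t$ variables is distributed as a convex function of a single $t$ variable, and derives the inequalities used later. Section \ref{sec:two} treats selection of the best population. For each configuration of means with a unique maximum, it gives a necessary and sufficient condition for ordinary means to dominate weighted means under all variances and all permitted oversampling. It also reduces the worst-case PCS of ordinary means to a minimization in one variable. Section \ref{sec:several} proves the main result: under \eqref{eq:pnu}, $h^{(1)}$ is the optimal constant for ordinary means, however many populations are compared or selected. Section \ref{sec:asym} derives the asymptotics of $h^*$ and so measures the saving.

\section{Maxima of Student's $t$ Variables}\label{sec:max}

Let $G$ and $g$ be the cumulative distribution function (c.d.f.) and the density of Student's $t$-distribution with $\nu$ degrees of freedom, and let $\Phi$ and $\phi$ be their standard Gaussian counterparts. Unless stated otherwise, $\nu\ge2$ is an integer. Let $T,T_1,T_2,\ldots$ be independent with c.d.f.\ $G$, and put
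\[
M_k:=\max_{j\le k}T_j,\qquad \mu_k:=\E M_k .
\]
More generally, for $d_1,\ldots,d_k\in\R$ let
\begin{equation}\label{eq:M}
M:=\max_{j\le k}(T_j-d_j),\qquad F(x):=\Prob(M\le x)=\prod_{j=1}^kG(x+d_j).
\end{equation}

\begin{theorem}\label{thm:concave}
The function $G^{-1}\circ F$ is concave on $\R$.
\end{theorem}

With $\Phi$ in place of $G$, this is a special case of Ehrhard's inequality \cite{ehrhard}. In the terminology of van Zwet \cite{vz64}, it says that $M$ is more skewed to the right than $T$. The next two theorems use his method of convex transformations; see also \cite{vz79}.

\begin{theorem}\label{thm:skew}
Let $x\in\R$.
\begin{enumerate}
\item If $\E M\le x$, then $\E\big[(x-M)\,\phi\big((x-M)/a\big)\big]\ge0$ for every $a>0$.
\item If $U$ is symmetric about zero and independent of $M$, then $\Prob(M+U\le x)\le\max\{F(x),\frac12\}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:frechet}
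For every $k\ge1$, $\ G^k(\mu_k)\le p_\nu$.
\end{theorem}

If $W$ is standard exponential, then $\Gamma(1-1/\nu)^\nu=(\E W^{-1/\nu})^\nu$. By Lyapunov's inequality, $p_\nu$ therefore decreases from $p_2=e^{-1/\pi}=0.727\ldots$ to $\exp\{-e^{\E\ln W}\}=0.570\ldots$ as $\nu\to\infty$. In particular, $p_\nu>0.57$ for every $\nu$.

\subsection{Proofs}

Define
\[
\Lambda:=-\ln G,\qquad r:=\frac gG,\qquad \rho(y):=-\frac{g'(y)}{g(y)}=\frac{(\nu+1)y}{\nu+y^2},\qquad b:=\rho+r,\qquad \eta:=\frac br .
\]
Then $\Lambda'=-r$ and $r'=-rb=-\eta r^2$. All three theorems rest on the following lemma. Its proof inspects critical points, in the tradition of inequalities for Mills' ratio \cite{sampford}.

\begin{lemma}\label{lem:eta}
The function $\eta$ is strictly increasing on $\R$ and has a zero $y_*<0$. On $(y_*,\infty)$ the product $\eta\Lambda$ is increasing, with limit $1+1/\nu$ at infinity.
\end{lemma}

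\begin{proof}
We have $\eta'=(\rho'+\rho b)/r$. Set
\begin{equation}\label{eq:D}
D(y):=G(y)+\frac{y(\nu+y^2)g(y)}{\nu(1+y^2)} .
\end{equation}
Using $\big((\nu+y^2)g(y)\big)'=-(\nu-1)yg(y)$, direct calculation gives
\[
\rho'+\rho b=\frac{\nu(\nu+1)(1+y^2)}{(\nu+y^2)^2}\cdot\frac DG,\qquad
D'(y)=\frac{2(\nu+y^2)g(y)}{\nu(1+y^2)^2}>0 .
\]
Since $D(-\infty)=0$, we get $D>0$ and hence $\eta'>0$. Moreover $\eta(-\infty)=-1/\nu$ and $\eta(0)=1$, which proves the first statement.

From now on let $y>y_*$, so that $b>0$. Put $\epsilon:=1/(\nu+1)\le\frac13$ and $\tau:=\nu(\nu+1)/(\nu+y^2)^2$. Then
\[
\rho'=\tau-\epsilon\rho^2,\qquad \tau'=-4\epsilon\rho\tau .
\]
Introduce
\[
c:=\frac\rho b=1-\frac1\eta,\qquad u:=c(1-\epsilon c),\qquad Q:=\frac{\rho'+\rho b}{b^2}=u+\frac\tau{b^2}.
\]
Here $c<1$, $u<1-\epsilon$ and $Q>\max\{u,0\}$. Differentiating, we obtain
\[
c'=rQ=b(1-c)Q,\qquad b'=b^2(Q-1),\qquad \Big(\frac\tau{b^2}\Big)'=2b\,(Q-u)(1-2\epsilon c-Q).
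\]
Consequently $Q'=-b\,\Psi(c,Q)$, where
\[
\Psi(c,Q):=2Q^2-\big[3+(1-6\epsilon)c\big]Q+2c\,(1-3\epsilon c+2\epsilon^2c^2).
\]
The partial derivative of $\Psi$ in its first argument is
\[
\Psi_c=2(1-6\epsilon c+6\epsilon^2c^2)-(1-6\epsilon)Q=2-12\epsilon u-(1-6\epsilon)Q .
\]
We claim that $\Psi_c>0$ at every $y$ at which $\Psi=0$.

\smallskip\noindent\textbf{Case 1: $\nu\le5$.} Here $1-6\epsilon\le0$. Since $Q>u$ and $u<1-\epsilon$,
\[
\Psi_c\ge2-(1+6\epsilon)u>2-(1+6\epsilon)(1-\epsilon)=(1-2\epsilon)(1-3\epsilon)\ge0 .
\]

\noindent\textbf{Case 2: $\nu\ge6$.} Here $1-6\epsilon>0$. Suppose that $\Psi_c\le0$. Then $(1-6\epsilon)Q\ge2-12\epsilon u>2(1-6\epsilon)$, so $Q>2$. If $c\ge0$, then $\Psi\ge Q(2Q-4)>0$. If $c<0$, write
\[
\Psi=Q(2Q-3)+|c|\,\big[(1-6\epsilon)Q-2(1-3\epsilon c+2\epsilon^2c^2)\big].
\]
The bracket is positive because $(1-6\epsilon)Q\ge2(1-6\epsilon c+6\epsilon^2c^2)$, so again $\Psi>0$. This proves the claim.

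\smallskip
By the claim, $Q''=-b\,\Psi_c\,rQ<0$ wherever $Q'=0$. Thus every critical point of $Q$ is a strict local maximum. But $Q\to\infty$ as $y\downarrow y_*$, so a local maximum would be preceded by a local minimum. Hence $Q$ has no critical point and is strictly decreasing. As $y\to\infty$ we have $c\to1$ and $\tau/b^2\to0$, so $Q\to\nu/(\nu+1)$. Finally, $(1/\eta)'=-rQ$ and $1/\eta\to0$ at infinity, whence
\[
\frac1{\eta(y)\Lambda(y)}=\frac{\int_y^\infty Q(t)r(t)\,dt}{\int_y^\infty r(t)\,dt}.
\]
This is a weighted average of $Q$ over $(y,\infty)$, so it decreases to $\nu/(\nu+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:concave}]
Let $z=z(x):=G^{-1}(F(x))$, and let $r_j,\eta_j,\Lambda_j$ be the values of $r,\eta,\Lambda$ at $x+d_j$. Then $\Lambda(z)=\sum_j\Lambda_j$, and $z\le x+d_j$ for each $j$. Differentiating twice in $x$ gives $r(z)z'=\sum_jr_j$ and
\begin{equation}\label{eq:zpp}
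r(z)\,z''=\eta(z)\Big(\sum_jr_j\Big)^2-\sum_j\eta_jr_j^2 .
\end{equation}
By Lemma \ref{lem:eta}, $\eta_j\ge\eta(z)$. If $\eta(z)\le0$, then
\[
\eta(z)\Big(\sum_jr_j\Big)^2\le\eta(z)\sum_jr_j^2\le\sum_j\eta_jr_j^2 .
\]
If $\eta(z)>0$, the lemma gives $\eta_j\Lambda_j\ge\eta(z)\Lambda(z)$. Hence $\sum_j1/\eta_j\le1/\eta(z)$, and by the Cauchy--Schwarz inequality
\[
\Big(\sum_jr_j\Big)^2\le\sum_j\frac1{\eta_j}\cdot\sum_j\eta_jr_j^2\le\frac1{\eta(z)}\sum_j\eta_jr_j^2 .
\]
In both cases \eqref{eq:zpp} shows that $z''\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:skew}]
1. By Theorem \ref{thm:concave} we may take $M=\zeta(T)$, where $\zeta:=F^{-1}\circ G$ is a convex increasing bijection of $\R$. Fix $R>0$ and write $\zeta^{-1}([x-R,x+R])=[t_0-\delta,t_0+\delta]$. By convexity, $\zeta(t)-x\le(R/\delta)(t-t_0)$ on this interval, and the reverse inequality holds outside it. Therefore
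\begin{align}
\E[M-x;\,|M-x|\le R]&\le\frac R\delta\int_0^\delta t\,[g(t_0+t)-g(t_0-t)]\,dt,\label{eq:in}\\
\E[M-x;\,|M-x|>R]&\ge\frac R\delta\int_\delta^\infty t\,[g(t_0+t)-g(t_0-t)]\,dt.\label{eq:out}
\end{align}
If $t_0\ge0$, the right side of \eqref{eq:in} is nonpositive. If $t_0<0$, the right side of \eqref{eq:out} is nonnegative, while the two left sides add up to $\E M-x\le0$. In either case
\[
\E[x-M;\,|x-M|\le R]\ge0 .
\]
The statement follows by integrating over $R$, because $\phi(y/a)=\int_0^\infty\mathbf 1_{\{|y|\le R\}}\,Ra^{-2}\phi(R/a)\,dR$.

2. Let $z=G^{-1}\circ F$ and $y\ge0$. By concavity, $F(x\pm y)\le G(z(x)\pm t)$ with $t:=z'(x)y\ge0$. If $z(x)\ge0$, the sum $G(z(x)+t)+G(z(x)-t)$ is nonincreasing in $t\ge0$, so it is at most $2F(x)$. If $z(x)<0$, the sum is at most $G(t)+G(-t)=1$. Thus
\begin{equation}\label{eq:twopoint}
\tfrac12\big[F(x+y)+F(x-y)\big]\le\max\{F(x),\tfrac12\},
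\end{equation}
and it remains to average over $y=|U|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frechet}]
Lemma \ref{lem:eta} gives $\eta\Lambda\le1+1/\nu$ on all of $\R$. Hence
\[
\big(\Lambda^{-1/\nu}\big)''=\nu^{-1}\Lambda^{-2-1/\nu}\,r^2\,\big(1+1/\nu-\eta\Lambda\big)\ge0 .
\]
The variable $k\Lambda(M_k)$ is standard exponential. By Jensen's inequality,
\[
\big(k\Lambda(\mu_k)\big)^{-1/\nu}\le\E\big(k\Lambda(M_k)\big)^{-1/\nu}=\Gamma(1-1/\nu).
\]
Since $G^k(\mu_k)=e^{-k\Lambda(\mu_k)}$, this is the assertion.
\end{proof}

\section{Two-Stage Procedures}\label{sec:two}

Subsections \ref{sec:frame}--\ref{sec:rinott} describe the model and the two procedures. Subsection \ref{sec:compare} compares the procedures when one population is to be selected.

\subsection{Statistical Framework}\label{sec:frame}

There are $k+s$ populations, with $k,s\ge1$, and the $s$ with the largest means are to be selected. Population $i$ yields observations $N(\theta_i,\sigma_i^2)$. All observations are independent and all parameters are unknown. For a given $\Delta>0$, the preference zone $\Theta(\Delta)$ consists of the vectors $\theta$ whose $s$ largest coordinates exceed all the others by at least $\Delta$. The event of correct selection is denoted by $CS$. The requirement is that $\Prob(CS)\ge p$ for all $\theta\in\Theta(\Delta)$ and all variances, where $\binom{k+s}{s}^{-1}<p<1$.

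The first stage takes $N_0=\nu+1$ observations from each population. Let $S_i^2$ be their sample variances, so that $V_i:=S_i^2/\sigma_i^2\sim\chi^2_\nu/\nu$. A \emph{sampling rule with constant} $h>0$ specifies for each $i$ a total sample size $N_i$ which is a function of $S_i^2$ alone and satisfies
\begin{equation}\label{eq:rule}
N_i\ge\max\{N_0,\ h^2S_i^2/\Delta^2\}.
\end{equation}
This allows for rounding, batching and minimum sample sizes. The \emph{standard rule with floor} $N_{\min}\ge N_0$ is
\begin{equation}\label{eq:standard}
N_i=\max\big\{N_{\min},\ \lceil h^2S_i^2/\Delta^2\rceil\big\}.
\end{equation}
The classical floors are $N_0$ and $N_0+1$. Under a standard rule $\E N_i\sim h^2\sigma_i^2/\Delta^2$ as $\sigma_i/\Delta\to\infty$. We therefore measure cost by $h^2$, as in \cite{jz}.

\subsection{Dudewicz and Dalal's Procedure}

The procedure $P_E(h)$ of \cite{dd} uses the standard rule with floor $N_0+1$. It selects according to weighted means $\tilde X_i$, constructed so that the variables $h(\tilde X_i-\theta_i)/\Delta$ are independent with c.d.f.\ $G$, whatever the variances. This is the only property of the weights that we use.

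Over $\Theta(\Delta)$, the PCS of $P_E(h)$ is smallest at the slippage configuration, in which the means take two values $\Delta$ apart. The exact constant $h^{(1)}>0$ is therefore the solution of
\begin{equation}\label{eq:h1}
\Prob(M_s'+M_k\le h)=p,
\end{equation}
where $M_s'$ is a copy of $M_s$ independent of $M_k$.

\subsection{Rinott's Procedure}\label{sec:rinott}

The procedure $P_R(h)$ uses a sampling rule with constant $h$ and selects according to the ordinary means $\bar X_i$ of all $N_i$ observations. Call $h$ \emph{valid} if $P_R(h)$ meets the requirement under every sampling rule with constant $h$. For $s=1$, Rinott's constants $h^*$ and $h^{(2)}$ are the respective solutions of
\begin{equation}\label{eq:hstar}
\E\Big[\Prob\big(T+Z/\sqrt V\le h\,\big|\,V\big)^k\Big]=p,\qquad \Prob(T_1+T_2\le h)^k=p,
\end{equation}
where $Z\sim N(0,1)$, $V\sim\chi_\nu^2/\nu$ and $T$ are independent. His argument \cite{rinott} uses only \eqref{eq:rule}, so these constants are valid in our sense. By Jensen's inequality, $h^{(1)}<h^*<h^{(2)}$ when $k\ge2$.

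The first-stage mean is independent of $S_i^2$. Hence, given $S_i^2$, the variable $Z_i:=\sqrt{N_i}(\bar X_i-\theta_i)/\sigma_i$ is standard Gaussian. The standardized errors are thus
\begin{equation}\label{eq:A}
\xi_i:=\frac h\Delta(\bar X_i-\theta_i)=A_iZ_i,\qquad A_i:=\frac{h\sigma_i}{\Delta\sqrt{N_i}}\le V_i^{-1/2},
\end{equation}
and they are independent. Under a standard rule, with $n_i:=h^2\sigma_i^2/\Delta^2$,
\begin{equation}\label{eq:Astandard}
A_i^2=\frac{n_i}{\max\{N_{\min},\lceil n_iV_i\rceil\}},
\end{equation}
so that $A_i\to V_i^{-1/2}$ as $\sigma_i\to\infty$.

Call a c.d.f.\ $H$ \emph{contracted} if $H(y)=\E\,\Phi(y/A)$ for a random variable $A$ with $0<A\le V^{-1/2}$. The c.d.f.\ of each $\xi_i$ is contracted, and so is $G$. A contracted c.d.f.\ has a symmetric density which is strictly decreasing on $(0,\infty)$. Also, $H-G$ is odd and is nonnegative on $(0,\infty)$; that is, $H$ is more peaked than $G$ in the sense of Birnbaum \cite{birnbaum}. For the c.d.f.\ of $\xi_i$ we even have $H>G$ on $(0,\infty)$, because $A_i$ is bounded and $V_i^{-1/2}$ is not.

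\subsection{Exact Comparison}\label{sec:compare}

We pass from $P_E$ to $P_R$ by replacing $G$ with a contracted c.d.f., one population at a time. The first lemma deals with the inferior populations, and the second will deal with the best one.

\begin{lemma}\label{lem:inferior}
Let $d_1,\ldots,d_k>0$, let $H_1,\ldots,H_k$ be contracted, and let $\xi$ have a contracted c.d.f. Then
\[
\E\prod_{j=1}^kH_j(\xi+d_j)\ \ge\ \E\prod_{j=1}^kG(\xi+d_j).
\]
The inequality is strict if $H_j>G$ on $(0,\infty)$ for some $j$.
\end{lemma}

\begin{proof}
Let $q$ be the density of $\xi$. Replace the factors $G$ by $H_1,\ldots,H_k$ in turn. The $j$th replacement changes the expectation by
\[
\int_0^\infty\big[H_j(y)-G(y)\big]\,\big[q(y-d_j)w(y)-q(-y-d_j)w(-y)\big]\,dy,
\]
where $w(y)$ is the product of the other factors at $\xi=y-d_j$. The function $w$ is positive and nondecreasing, and $|y-d_j|<y+d_j$. Hence the second bracket is positive.
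\end{proof}

\begin{lemma}\label{lem:contract}
Let $Y$ be a random variable and $w$ a bounded measurable function. Suppose that $\E[Y\phi(Y/a)w(Y)]\ge0$ for all $a>0$. Then $\E[H(Y)w(Y)]\ge\E[G(Y)w(Y)]$ for every contracted $H$.
\end{lemma}

\begin{proof}
The function $\psi(a):=\E[\Phi(Y/a)w(Y)]$ has derivative
\begin{equation}\label{eq:psi}
\psi'(a)=-a^{-2}\,\E[Y\phi(Y/a)w(Y)],
\end{equation}
so it is nonincreasing. The two expectations in the conclusion are $\E\psi(A)$ and $\E\psi(V^{-1/2})$.
\end{proof}

\begin{theorem}\label{thm:pointwise}
Let $s=1$, $N_0\ge3$ and $h>0$. Suppose that $\theta_{k+1}>\theta_j$ for all $j\le k$, and define $M$ by \eqref{eq:M} with $d_j:=h(\theta_{k+1}-\theta_j)/\Delta$.
\begin{enumerate}
\item If $\E M\le0$, then for all variances and all sampling rules with constant $h$,
\[
\Prob\big(CS\mid P_R(h)\big)>\Prob\big(CS\mid P_E(h)\big).
\]
\item If $\E M>0$, then for the standard rule with any sufficiently large floor there are variances at which the opposite strict inequality holds.
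\end{enumerate}
\end{theorem}

In words, the condition $\E M\le0$ says that the largest of the competing weighted means is, on average, no larger than the best true mean.

\begin{proof}
1. Let $H_i$ be the c.d.f.\ of $\xi_i$. By Lemma \ref{lem:inferior} and the symmetry of $\xi_{k+1}$,
\begin{equation}\label{eq:chain}
\Prob\big(CS\mid P_R(h)\big)=\E\prod_{j=1}^kH_j(\xi_{k+1}+d_j)>\E F(\xi_{k+1})=\E H_{k+1}(-M).
\end{equation}
By Theorem \ref{thm:skew} with $x=0$, Lemma \ref{lem:contract} applies to $Y=-M$ and $w\equiv1$. Therefore
\[
\E H_{k+1}(-M)\ge\E G(-M)=\Prob\big(CS\mid P_E(h)\big).
\]

2. Let $\psi(a):=\E\Phi(-M/a)$. By \eqref{eq:psi}, $a^2\psi'(a)=\E[M\phi(M/a)]$, which tends to $\phi(0)\E M>0$ as $a\to\infty$. So $\psi$ is strictly increasing on some half-line $[a_0,\infty)$ with $a_0>0$. Choose the variances so that $n_{k+1}=a_0^2N_{\min}$ and $n_j=N_{\min}^2$ for $j\le k$. As $N_{\min}\to\infty$, eq.~\eqref{eq:Astandard} gives $A_j\to V_j^{-1/2}$ for $j\le k$ and $A_{k+1}\to\min\{a_0,V_{k+1}^{-1/2}\}$. By bounded convergence,
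\[
\Prob\big(CS\mid P_R(h)\big)\longrightarrow\E\psi\big(\min\{a_0,V^{-1/2}\}\big)<\E\psi(V^{-1/2})=\Prob\big(CS\mid P_E(h)\big).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:iff}
Let $s=1$ and $N_0\ge3$. The following statements are equivalent:
\begin{enumerate}
\item $h^{(1)}\ge\mu_k$.
\item $P_R(h^{(1)})$ has a strictly larger PCS than $P_E(h^{(1)})$ for all $\theta\in\Theta(\Delta)$, all variances and all sampling rules with constant $h^{(1)}$.
\item The constant $h^{(1)}$ is valid.
\end{enumerate}
\end{corollary}

\begin{proof}
On $\Theta(\Delta)$ we have $d_j\ge h^{(1)}$, so $\E M\le\mu_k-h^{(1)}$. Thus Statement 1 implies Statement 2, which in turn implies Statement 3. At the slippage configuration, $\E M=\mu_k-h^{(1)}$ and the PCS of $P_E(h^{(1)})$ equals $p$. So if Statement 1 fails, the second part of Theorem \ref{thm:pointwise} shows that Statement 3 fails.
\end{proof}

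Whether or not these statements hold, the least favorable variances of the inferior populations can be identified.

\begin{corollary}\label{cor:lfc}
Let $s=1$, $N_0\ge2$ and $h>0$. Under the standard rule with floor $N_{\min}$,
\[
\inf_{\theta\in\Theta(\Delta),\ \sigma}\Prob\big(CS\mid P_R(h)\big)=\inf_{n>0}\ \E\,G^k\Big(h+Z\sqrt{n/\max\{N_{\min},\lceil nV\rceil\}}\,\Big).
\]
\end{corollary}

\begin{proof}
Inequality \eqref{eq:chain} uses only Lemma \ref{lem:inferior}, which also holds for $\nu=1$. As $d_j\ge h$, it bounds the PCS below by $\E G^k(h+\xi_{k+1})$. By \eqref{eq:Astandard}, this bound is approached at the slippage configuration as $\sigma_1,\ldots,\sigma_k\to\infty$.
\end{proof}

\begin{remark}
The assumption $N_0\ge3$ matters. If $\nu=1$ and $k\ge2$, then $\E M^+=\infty$ and $\E M^-<\infty$. The proof of the second part of Theorem \ref{thm:pointwise} then shows that $h^{(1)}$ is not valid for any $p$.
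\end{remark}

\begin{remark}\label{rem:floor}
The positive results cover the classical floors $N_0$ and $N_0+1$, but the counterexample in Theorem \ref{thm:pointwise} uses a large floor. We do not claim that $h^{(1)}\ge\mu_k$ is necessary when the floor is fixed. Some restriction on $p$ is necessary even then. Letting $n\to0$ in Corollary \ref{cor:lfc} bounds the worst-case PCS of $P_R(h^{(1)})$ by $G^k(h^{(1)})$. As $p\downarrow1/(k+1)$ this bound tends to $2^{-k}$, which is smaller than $1/(k+1)$ for $k\ge2$.
\end{remark}

\section{The Optimal Constant for Any Number of Selected Populations}\label{sec:several}

We now return to general $s$, and replace the condition of Corollary \ref{cor:iff} by one which involves neither $k$ nor $s$. For a set $I$ of $s$ populations, define the event
\[
\mathcal E_I:=\big\{\bar X_j-\theta_j<\bar X_i-\theta_i+\Delta\ \text{ for all } i\in I,\ j\notin I\big\}.
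\]
If $\theta\in\Theta(\Delta)$ and $I$ consists of the best $s$ populations, then $\mathcal E_I\subseteq CS$, with equality at the slippage configuration.

\begin{theorem}\label{thm:main}
Let $N_0=\nu+1\ge3$.
\begin{enumerate}
\item Suppose that $p\ge p_\nu$, and let $k,s\ge1$ be arbitrary. Under every sampling rule with constant $h^{(1)}$, we have $\Prob(\mathcal E_I)\ge p$ for all means, all variances and all sets $I$ of size $s$. In particular, $h^{(1)}$ is valid.
\item If $0<h<h^{(1)}$, then $P_R(h)$ violates the requirement under every standard rule.
\item If $p<p_\nu$ and $s=1$, then $h^{(1)}$ is not valid for all sufficiently large $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Write $h=h^{(1)}$. The errors \eqref{eq:A} are independent and symmetric, so
\begin{equation}\label{eq:sym}
\Prob(\mathcal E_I)=\Prob\Big(\max_{i\in I}\xi_i+\max_{j\notin I}\xi_j\le h\Big).
\end{equation}
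When every $\xi_i$ has c.d.f.\ $G$, the right side equals $p$ by \eqref{eq:h1}. We show that it is at least $p$ for arbitrary contracted c.d.f.'s. This claim is symmetric in the two groups, so we may assume that $s\le k$.

The variable $M_s'$ is stochastically at least $T$. Hence Theorem \ref{thm:skew} gives $p\le\max\{G^k(h),\frac12\}$. Since $p\ge p_\nu>\frac12$, Theorem \ref{thm:frechet} yields $G^k(h)\ge p_\nu\ge G^k(\mu_k)$, that is,
\begin{equation}\label{eq:hmu}
h\ge\mu_k .
\end{equation}

\noindent\textbf{Step 1: the group of size $s$.} Keep the c.d.f.\ $G$ for the $k$ variables outside $I$, and put $Y=h-M_k$. The probability in \eqref{eq:sym} is then the expectation of a product of $s$ c.d.f.'s evaluated at $Y$. Replace these one at a time, and let $w$ be the product of the other $s-1$ factors. As $w$ is nonnegative and nondecreasing,
\[
\E[Y\phi(Y/a)w(Y)]\ge w(0)\,\E[Y\phi(Y/a)]\ge0,
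\]
by \eqref{eq:hmu} and Theorem \ref{thm:skew}. By Lemma \ref{lem:contract}, no replacement decreases the probability. If $s=1$, Lemma \ref{lem:inferior} with $d_j=h$ completes the proof. Assume from now on that $2\le s\le k$.

\smallskip\noindent\textbf{Step 2: auxiliary bounds.} For $y\ge0$, the value $G(y)$ is nondecreasing in $\nu$ \cite{ghosh}. Comparison with $\nu=\infty$ and with $\nu=2$ gives
\[
G(y)\le\Phi(y),\qquad G(-y)\le\frac1{2+y^2+y\sqrt{2+y^2}} .
\]
The last denominator is at least $2+y$, and also at least $3\sqrt2\,y$. Therefore
\begin{equation}\label{eq:tbounds}
\frac{G(y)}{G(-y)}\ge1+y,\qquad yG(-y)\le\frac14\qquad(y\ge0).
\end{equation}
Let $m:=G^{-1}(2^{-1/2})$ be the median of $M_2$. Since $\Phi(\frac12)<0.7<2^{-1/2}$, we have $m>\frac12$.

By \eqref{eq:twopoint} with $F=G^2$ and $x=m$, the variable $M_2'-m$ is stochastically at least $m-M_2'$. It is therefore stochastically at least the symmetric variable $U$ obtained by multiplying it by an independent random sign. Thus, by Theorem \ref{thm:skew},
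\[
p\le\Prob(M_2'+M_k\le h)\le\Prob(M_k+U\le h-m)\le\max\{G^k(h-m),\tfrac12\}.
\]
It follows that
\begin{equation}\label{eq:hm}
G^s(h-m)\ge G^k(h-m)\ge p .
\end{equation}
In particular $G^2(h-m)>\frac12$, so $h>2m>1$.

\smallskip\noindent\textbf{Step 3: the group of size $k$.} The variables in $I$ now have contracted c.d.f.'s $H_i$. Let $K:=\prod_{i\in I}H_i$, let $f:=K'$, and put $Y=h-\max_{i\in I}\xi_i$. Replace the remaining $k$ c.d.f.'s one at a time. The product $w$ of the other $k-1$ factors satisfies $yw(y)\ge yG^{k-1}(y)$ for every real $y$. By Lemma \ref{lem:contract}, it therefore suffices to show that for all $a>0$,
\begin{equation}\label{eq:goal}
\int_0^\infty y\,\phi(y/a)\,\big[G^{k-1}(y)f(h-y)-G^{k-1}(-y)f(h+y)\big]\,dy\ \ge\ 0 .
\end{equation}

Let $0<y<h$. Each $H_i$ is concave on $[0,\infty)$ with $H_i(0)=\frac12$, so
\[
H_i(h-y)\ge\frac y{h+y}+\frac{h-y}{h+y}H_i(h+y)\ge\frac h{h+y}H_i(h+y)\ge\frac{H_i(h+y)}{1+y}.
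\]
Also $H_i'(h-y)\ge H_i'(h+y)$. Since $f=\sum_iH_i'\prod_{l\ne i}H_l$, we get
\[
f(h-y)\ge(1+y)^{-(s-1)}f(h+y).
\]
By \eqref{eq:tbounds} and $s\le k$, the bracket in \eqref{eq:goal} is thus nonnegative on $(0,h)$.

On $(0,h)$ use $\phi(y/a)\ge\phi(h/a)$. On $(h,\infty)$ drop the positive term of the bracket and use $\phi(y/a)\le\phi(h/a)$. The integral in \eqref{eq:goal} is then seen to be at least
\[
\phi(h/a)\,\E\big[YG^{k-1}(Y);\,Y\le h\big]\ \ge\ 2^{2-k}\phi(h/a)\,\E\big[YG(Y);\,Y\le h\big].
\]
Now $K\ge G^s$ on $[0,\infty)$ and $K(0)=2^{-s}\le\frac14$. So \eqref{eq:hm} gives
\[
\Prob(m\le Y\le h)=K(h-m)-K(0)\ge p-\tfrac14,\qquad \Prob(Y<0)=1-K(h)\le1-p .
\]
Using \eqref{eq:tbounds}, $mG(m)>0.35$ and $p>0.57$, we conclude that
\[
\E\big[YG(Y);\,Y\le h\big]\ge mG(m)\big(p-\tfrac14\big)-\tfrac14(1-p)>0.35\cdot0.32-0.25\cdot0.43>0 .
\]
This proves \eqref{eq:goal} and the first statement.

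\smallskip
2. Take the slippage configuration and let all variances tend to infinity. By \eqref{eq:Astandard}, the PCS of $P_R(h)$ tends to $\Prob(M_s'+M_k\le h)$. This is smaller than $p$ when $h<h^{(1)}$.

\smallskip
3. Let $\gamma_\nu$ be the constant for which $1-G(x)\sim(\gamma_\nu/x)^\nu$ as $x\to\infty$. Then $M_k/(\gamma_\nu k^{1/\nu})$ converges in law to the Fr\'echet distribution $\exp(-x^{-\nu})$, whose mean is $\Gamma(1-1/\nu)$. Hence, as in \cite[Theorem 4.1]{jz},
\begin{equation}\label{eq:h1asym}
h^{(1)}\sim\gamma_\nu k^{1/\nu}(-\ln p)^{-1/\nu}.
\end{equation}
Since $\mu_k\ge\E M_k^+-\E|T|$, Fatou's lemma gives $\liminf_k\mu_k/(\gamma_\nu k^{1/\nu})\ge\Gamma(1-1/\nu)$. The assumption $p<p_\nu$ says exactly that $(-\ln p)^{-1/\nu}<\Gamma(1-1/\nu)$. So $h^{(1)}<\mu_k$ for all large $k$, and Corollary \ref{cor:iff} applies.
\end{proof}

\begin{corollary}\label{cor:eff}
Let $N_0\ge3$ and $p\ge p_\nu$, and use the standard rule with floor $N_0+1$. For all $k$ and $s$, the smallest constant with which $P_R$ meets the requirement is $h^{(1)}$. The exactly calibrated procedures $P_R$ and $P_E$ therefore take the same observations. If $s=1$, the former has a strictly larger PCS for all $\theta\in\Theta(\Delta)$ and all variances.
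\end{corollary}

\begin{proof}
Combine the first two statements of Theorem \ref{thm:main} with Corollary \ref{cor:iff}.
\end{proof}

For these $N_0$ and $p$, this answers the third question in the discussion of \cite{jz}. In terms of the true PCS, the relative efficiency is exactly one for every $k$. The factor $2^{2/\nu}$ comes entirely from the bound on the PCS.

\begin{remark}
The bound $\Prob(\mathcal E_I)\ge p$ does not require $\theta\in\Theta(\Delta)$, so under the assumptions of the first statement of Theorem \ref{thm:main} the familiar consequences \cite{mn,nsgs} hold with the smaller constant. Let $I$ be a set of $s$ best populations. On $\mathcal E_I$, every selected population has mean greater than $\min_{i\in I}\theta_i-\Delta$, which is a guarantee of good selection for all $\theta$. Next, let $s=1$ and $\theta\in\Theta(\Delta)$, and suppose that a first-stage screening rule retains the best population with probability at least $1-\alpha$. Then restricting the second stage and the selection to the survivors gives a PCS of at least $p-\alpha$.
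\end{remark}

\section{Asymptotic Efficiency of Rinott's Constant}\label{sec:asym}

Let $s=1$. The saving from replacing $h^*$ by $h^{(1)}$ is positive for every $k\ge2$. Its size for large $k$ depends on the first stage. The first part of the next theorem answers the first question in the discussion of \cite{jz}. For $\beta>0$ let $\ell_\beta(t):=\sqrt{(e^{\beta t}-1)/\beta}$, and let $\ell_0(t):=\sqrt t$.

\begin{theorem}\label{thm:asym}
Fix $p\in(0,1)$ and let $k\to\infty$.
\begin{enumerate}
\item If $\nu\ge1$ is fixed, then $h^*\sim h^{(1)}\sim\gamma_\nu k^{1/\nu}(-\ln p)^{-1/\nu}$.
\item If $\nu=\nu_k$ satisfies $2\ln k/\nu_k\to\beta\in[0,\infty)$, then
\[
\frac{h^{(1)}}{\sqrt{2\ln k}}\to\ell_\beta(1),\qquad
\frac{h^*}{\sqrt{2\ln k}}\to x_\beta:=\max_{0\le t\le1}\big\{\ell_\beta(t)+\sqrt{1-t}\big\}>\ell_\beta(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1. For fixed $v>0$ we have $\Prob(T+Z/\sqrt v>y)\sim(\gamma_\nu/y)^\nu$ as $y\to\infty$. Indeed, the event $|Z|/\sqrt v>\sqrt y$ has exponentially small probability, and $1-G(y\pm\sqrt y)\sim1-G(y)$. By bounded convergence, at $h=\gamma_\nu k^{1/\nu}x$ the first expression in \eqref{eq:hstar} tends to $\exp(-x^{-\nu})$, for each $x>0$. Since that expression is increasing in $h$, the formula for $h^*$ follows. The formula for $h^{(1)}$ is \eqref{eq:h1asym}, which also holds for $\nu=1$.

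2. Put $L:=\sqrt{2\ln k}$. Let $J_0(x):=\beta^{-1}\ln(1+\beta x^2)$ be the inverse of $\ell_\beta$, with $J_0(x)=x^2$ if $\beta=0$. For $y>0$, the inequality $D(-y)>0$ from \eqref{eq:D} and the bound $1-G(y)\le\E[T;T>y]/y$ give
\[
\frac y{\nu(1+y^2)}\le\frac{1-G(y)}{(\nu+y^2)g(y)}\le\frac1{(\nu-1)y}.
\]
Here $(\nu+y^2)g(y)=\nu g(0)(1+y^2/\nu)^{-(\nu-1)/2}$. Therefore
\[
\Prob(T>xL)=k^{-J_0(x)+o(1)}\qquad(x\ge0).
\]
It follows that $M_k/L\to\ell_\beta(1)$ in probability. Since $T/L\to0$ in probability, the first limit holds.

For any sequence $v_k\to1$ and any $x>0$,
\[
\Prob\big(T+Z/\sqrt{v_k}>xL\big)=k^{-J(x)+o(1)},\qquad J(x):=\min_{0\le y\le x}\big\{J_0(y)+(x-y)^2\big\}.
\]
For the lower bound, multiply the two tail probabilities at a minimizing $y$. For the upper bound, split the range of $T/L$ into $(-\infty,0]$, $(x,\infty)$ and finitely many short intervals $(y,y']$ covering $(0,x]$. The two half-lines contribute at most $k^{-x^2+o(1)}$ and $k^{-J_0(x)+o(1)}$. Each short interval contributes at most $k^{-J_0(y)-(x-y')^2+o(1)}$. Now let the lengths of the intervals tend to zero.

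By the definition of $x_\beta$, we have $J(x)<1$ for $x<x_\beta$ and $J(x)>1$ for $x>x_\beta$. Also $V\to1$ in probability. So at $h=xL$ the first expression in \eqref{eq:hstar} tends to $0$ if $x<x_\beta$ and to $1$ if $x>x_\beta$. This gives the second limit. Finally, $x_\beta>\ell_\beta(1)$ because $\ell_\beta$ is differentiable at $t=1$, while $\sqrt{1-t}$ has infinite slope there.
\end{proof}

\begin{remark}
The first stage $N_0\sim2\ln k$ suggested in \cite{jz} corresponds to $\beta=1$. Taking $t=\frac34$ shows that in this case
\[
\lim_{k\to\infty}\Big(\frac{h^*}{h^{(1)}}\Big)^2\ge\frac{\big(\sqrt{e^{3/4}-1}+\frac12\big)^2}{e-1}>1.4 .
\]
If $N_0/\ln k\to\infty$, the limit is $2$. These ratios describe sample sizes when the variances are large enough for the floor to be negligible. For $p\ge0.73$, Theorem \ref{thm:main} shows that the whole excess can be removed by changing only the constant.
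\end{remark}

\section{Discussion}

The choice between the two classical procedures has been regarded as a trade-off between an exact constant and a natural statistic. For $N_0\ge3$ and $p\ge p_\nu$ one can have both: the constant of Dudewicz and Dalal may be used with ordinary means, and it cannot be lowered. When one population is selected, the only possible harm in using ordinary means comes from the extra precision of the best population. Theorem \ref{thm:concave} reduces the question of whether this harm can occur to the sign of a single expectation.

Our optimality statements concern the constant in \eqref{eq:rule} for procedures which select the largest sample means. They make no comparison with procedures that eliminate populations or sample fully sequentially. The following questions remain open.

\begin{enumerate}
\item For the particular floors $N_0$ and $N_0+1$, how far below $p_\nu$ does the guarantee extend? For $s=1$, Corollary \ref{cor:lfc} reduces this to a problem in one variable, in which the rounding of the sample sizes has to be taken into account.
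\item For $k,s\ge2$ we have proved the guarantee, but not dominance at every point of the preference zone. Does the latter hold under \eqref{eq:pnu}?
\item Are there analogous results for complete ranking, or for populations made dependent by common random numbers?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{bechhofer} Bechhofer, R.~E. (1954). A single-sample multiple decision procedure for ranking means of normal populations with known variances. \emph{Ann. Math. Statist.} 25, 16--39.

\bibitem{birnbaum} Birnbaum, Z.~W. (1948). On random variables with comparable peakedness. \emph{Ann. Math. Statist.} 19, 76--81.

\bibitem{bnk} Boesel, J., Nelson, B.~L. and Kim, S.-H. (2003). Using ranking and selection to ``clean up'' after simulation optimization. \emph{Oper. Res.} 51, 814--825.

\bibitem{bofinger} Bofinger, E. (1979). Two stage selection problem for normal populations with unequal variances. \emph{Austral. J. Statist.} 21, 149--156.

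\bibitem{dd} Dudewicz, E.~J. and Dalal, S.~R. (1975). Allocation of observations in ranking and selection with unequal variances. \emph{Sankhy\=a Ser. B} 37, 28--78.

\bibitem{ehrhard} Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.

\bibitem{ghosh} Ghosh, B.~K. (1973). Some monotonicity theorems for $\chi^2$, $F$ and $t$ distributions with applications. \emph{J. Roy. Statist. Soc. Ser. B} 35, 480--492.

\bibitem{hfl} Hong, L.~J., Fan, W. and Luo, J. (2021). Review on ranking and selection: a new perspective. \emph{Front. Eng. Manag.} 8, 321--343. arXiv:2008.00249.

\bibitem{jacobovic} Jacobovic, R. (2018). Asymptotic comparison of two-stage selection procedures under quasi-Bayesian framework. arXiv:1812.10742.

\bibitem{jz} Jacobovic, R. and Zuk, O. (2017). On the asymptotic efficiency of selection procedures for independent Gaussian populations. \emph{Electron. J. Stat.} 11. arXiv:1707.00314.

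\bibitem{kl} Koenig, L.~W. and Law, A.~M. (1985). A procedure for selecting a subset of size $m$ containing the $l$ best of $k$ independent normal populations, with applications to simulation. \emph{Comm. Statist. Simulation Comput.} 14, 719--734.

\bibitem{mn} Matejcik, F.~J. and Nelson, B.~L. (1995). Two-stage multiple comparisons with the best for computer simulation. \emph{Oper. Res.} 43, 633--640.

\bibitem{nsgs} Nelson, B.~L., Swann, J., Goldsman, D. and Song, W. (2001). Simple procedures for selecting the best simulated system when the number of alternatives is large. \emph{Oper. Res.} 49, 950--963.

\bibitem{rinott} Rinott, Y. (1978). On two-stage selection procedures and related probability-inequalities. \emph{Comm. Statist. Theory Methods} 7, 799--811.

\bibitem{sampford} Sampford, M.~R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.} 24, 130--132.

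\bibitem{stein} Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.} 16, 243--258.

\bibitem{tw} Tong, Y.~L. and Wetzell, D.~E. (1979). On the behaviour of the probability function for selecting the best normal population. \emph{Biometrika} 66, 174--176.

\bibitem{vz64} van Zwet, W.~R. (1964). \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam.

\bibitem{vz79} van Zwet, W.~R. (1979). Mean, median, mode II. \emph{Statist. Neerlandica} 33, 1--5.

\bibitem{wilcox} Wilcox, R.~R. (1984). A table for Rinott's selection procedure. \emph{J. Qual. Technol.} 16, 97--100.

\end{thebibliography}

\end{document}
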